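\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{prp}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem{defin}{Definition}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\fix}{\operatorname{fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\uset}{\mathcal{U}}
\newcommand{\vset}{\mathcal{V}}
\newcommand{\ldef}{\coloneqq}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{\LARGE\bf Optimal Convergence Rates for Douglas--Rachford Splitting under Growth Conditions on the Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

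\begin{abstract}
Douglas--Rachford splitting finds a zero of a sum of two monotone operators. Optimal parameters are known when one operator is cocoercive and one is strongly monotone and, in the form of generalized alternating projections, for two subspaces. In both settings the iteration count grows like the square root of a condition number $\kappa$. We treat the nonlinear problem in which one operator is cocoercive and growth is assumed only for the sum. We optimize the worst-case rate over the relaxation parameter and two step sizes, and find that the square-root law fails. If the sum is strongly monotone, the optimal rate is $1-(0.944\ldots+o(1))\kappa^{-2/3}$ and the optimal relaxation is $3/4$. If the sum satisfies an error bound around a unique solution, the optimal rate is $1-(0.928\ldots+o(1))\kappa^{-4/5}$ and the optimal relaxation is $5/8$. The upper bounds are global and hold in Hilbert space, the matching examples are four-dimensional, and the optimal parameters are asymptotically unique. The two exponents remain valid for nonunique solutions, cannot be improved by line search, and are attained by an adaptive method that does not know the growth constant.
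\end{abstract}

\section{Introduction}

Douglas--Rachford splitting~\cite{LM} solves the inclusion $0\in Ax+Bx$ by evaluating the resolvents of $A$ and $B$ separately. Its speed depends strongly on its parameters. Tight rates and parameter rules are available when one of the two operators is strongly monotone~\cite{GB,G17,MV,RTBG,BRT}. If one operator is $\mu$-strongly monotone and one is $1/L$-cocoercive, the step size $1/\sqrt{\mu L}$ gives the rate $1-\Theta(\kappa^{-1/2})$, where $\kappa=L/\mu$~\cite{G17}.

Often neither operator is strongly monotone, and linear convergence comes from the way the two interact. The basic example is the intersection of two subspaces $\uset$ and $\vset$ with Friedrichs angle $\theta_F$. Extending~\cite{BBNPW}, F\"alt and Giselsson~\cite{FG} optimized the three parameters of generalized alternating projections for this problem and obtained the rate $(1-\sin\theta_F)/(1+\sin\theta_F)$. A local version for manifolds is given in~\cite{FG2}. Their optimal method is fully relaxed Douglas--Rachford splitting with step size $1/(L\sin\theta_F)$, applied to
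\[
A=L(I-P_\vset),\qquad B=L(I-P_\uset).
\]
The smallest nonzero eigenvalue of $A+B$ is $\mu=L(1-\cos\theta_F)$, so their rate is again $1-\Theta(\kappa^{-1/2})$. This time, however, $\mu$ is a property of the sum alone. This suggests that the square-root law might hold whenever the sum has enough growth.

Much less is known at that level of generality. Linear convergence under error bounds is established in, e.g.,~\cite{ACL,AZ,TPVZ}, and it is observed in~\cite{Fercoq} that rates derived from such bounds can be very pessimistic. The closest result is due to Abbaszadehpeivasti and Zamani~\cite[Thm.~3, Prop.~2]{AZ}. For a cocoercive operator and a sum with restricted strong monotonicity, they obtain a rate $1-\Theta(\kappa^{-2})$, using step sizes up to $1/L$.

Here we solve the three-parameter problem of~\cite{FG} for general monotone operators, to leading order in $\kappa$. The optimal iteration count grows like $\kappa^{2/3}$ if the sum is strongly monotone and like $\kappa^{4/5}$ if it satisfies an error bound. We determine the leading constants and the parameters that attain them. The customary step size $1/\sqrt{\mu L}$ is too large in the first case and too small in the second, in both cases by a power of $\kappa$.

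For the upper bounds, we view one iteration as an inexact proximal point step for $A+B$, and show that its error is paid for by the decrease of the fixed-point residual. Inexact steps of this kind go back to~\cite{SS}, and the averaging used to bound the error is the transportation formula of~\cite{BSS}. Monotonicity of the residual is well known, see~\cite{DY}. The sharp constants require a mixed term in the Lyapunov function, a device borrowed from hypocoercivity~\cite{Villani}. For the lower bounds, we add a slow rotation to the two-subspace problem.

\section{Preliminaries}

We work in a real Hilbert space. The resolvent of an operator $B$ is $J_B\ldef(I+B)^{-1}$. The projection onto a closed convex set $X$ is $P_X$, the distance to it is $d_X$, and its normal cone operator is $N_X$. An everywhere defined map $A$ is \emph{$1/L$-cocoercive} if $\ip{Ax-Ay}{x-y}\geq\norm{Ax-Ay}^2/L$ for all $x,y$.

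\begin{ass}\label{ass}
The operator $A$ is $1/L$-cocoercive, $B$ is maximally monotone, and $X\ldef(A+B)^{-1}(0)$ is nonempty. For some $\mu\in(0,L]$, one of the following conditions holds for all $p$ and all $w\in(A+B)p$:
\begin{align*}
\text{G1: }\ \ip{w}{p-P_Xp}\geq\mu\,d_X(p)^2,
\qquad\qquad
\text{G2: }\ \norm{w}\geq\mu\,d_X(p).
\end{align*}
The condition number is $\kappa\ldef L/\mu$.
\end{ass}

Condition G1 is restricted strong monotonicity. It holds in particular if $A+B$ is $\mu$-strongly monotone. It implies G2, which is the usual error bound, or metric subregularity. We use $j\in\{1,2\}$ to indicate which condition is assumed.

\begin{fact}\label{fct:minty}
\cite{BC} Under Assumption~\ref{ass}, $A+B$ is maximally monotone. Hence $X$ is closed and convex, and for each $s>0$ every point can be written as $p+sw$ with $w\in(A+B)p$.
\end{fact}

If $x,x'\in X$, monotonicity of $B$ gives $\ip{Ax-Ax'}{x-x'}\leq0$. By cocoercivity, $A$ therefore takes a single value $u^*$ on $X$.

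\begin{defin}
The \emph{rate} of a map $S$ with nonempty fixed-point set is
\[
\varrho(S)\ldef\sup_z\ \limsup_{k\to\infty}\ \dist(S^kz,\fix S)^{1/k}.
\]
\end{defin}

\section{Optimal parameters for Douglas--Rachford splitting}\label{sec:opt}

For parameters $\alpha>0$, $\gamma_1\geq0$ and $\gamma_2>0$, consider the iteration
\begin{equation}\label{eq:iter}
x^k=J_{\gamma_1A}z^k,\quad y^k=J_{\gamma_2B}(x^k-\gamma_2Ax^k),\quad
z^{k+1}=Sz^k\ldef z^k+2\alpha(y^k-x^k).
\end{equation}
Its fixed-point set is $X+\gamma_1u^*$. For $\gamma_1>0$ we have $Ax^k=(z^k-x^k)/\gamma_1$, so only resolvents are needed. These are the splittings without lifting studied in~\cite{Ryu}. The choice $\gamma_1=0$ gives relaxed forward--backward splitting. The choice $\gamma_1=\gamma_2=\gamma$ gives relaxed Douglas--Rachford splitting,
\[
S=(1-\alpha)I+\alpha(2J_{\gamma B}-I)(2J_{\gamma A}-I),
\]
and in this case we write
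\[
\ell\ldef\gamma L,\qquad m\ldef\gamma\mu .
\]

\begin{defin}
For given $L,\mu$ and parameters $\alpha,\gamma_1,\gamma_2$, the \emph{worst-case gap} is $\delta_j\ldef1-\sup\varrho(S)$. The supremum is over all problems that satisfy Assumption~\ref{ass} with condition G$j$ and have a unique solution.
\end{defin}

We will show that the largest possible gap is $(c^*+o(1))\kappa^{-\nu}$ as $\kappa\to\infty$, and that it is attained by $\alpha=\alpha^*$ and $\gamma_1=\gamma_2=\gamma^*$, where
\begin{equation}\label{eq:opt}
\begin{aligned}
\text{G1:}&&\alpha^*&=\tfrac34,&\gamma^*&=(2\kappa)^{1/3}/L,&\nu&=\tfrac23,&c^*&=3\cdot2^{-5/3},\\
\text{G2:}&&\alpha^*&=\tfrac58,&\gamma^*&=(24\kappa^3)^{1/5}/L,&\nu&=\tfrac45,&c^*&=\tfrac{25}{96}\cdot24^{2/5}.
\end{aligned}
\end{equation}
In both cases $\gamma^*L$ is a constant multiple of $T\ldef\kappa^{2\nu-1}$. The dependence of the gap on the parameters is described by the functions
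\begin{align*}
\Phi_1(\alpha,m,\ell)&\ldef\frac{4\alpha mh_1}{1+h_1},&
h_1&\ldef\Big(1+\frac{m\ell^2}{1-\alpha}\Big)^{-1/2},\\
\Phi_2(\alpha,m,\ell)&\ldef2\alpha(1-\alpha)m^2h_2(2-h_2),&
h_2&\ldef\min\big\{1,\big((1-\alpha)m^3\ell^2\big)^{-1/2}\big\}.
\end{align*}

\begin{prp}\label{prp:max}
For all $\alpha\in(0,1)$ and $m,\ell>0$ we have $\Phi_j(\alpha,m,\ell)\leq c^*(m/\ell)^\nu$. Equality holds if and only if $\alpha=\alpha^*$ and, respectively, $m\ell^2=2$ or $m^3\ell^2=24$.
\end{prp}
\begin{pf}
We have $m\ell^2=(1-\alpha)(1-h_1^2)/h_1^2$. Moreover $m^3\ell^2\leq1/((1-\alpha)h_2^2)$, with equality if $h_2<1$. Therefore
\begin{align*}
\Phi_1&=4\alpha(1-\alpha)^{1/3}\Big(\frac{h_1(1-h_1)}{(1+h_1)^2}\Big)^{1/3}(m/\ell)^{2/3},\\
\Phi_2&\leq2\alpha(1-\alpha)^{3/5}\,h_2^{1/5}(2-h_2)\,(m/\ell)^{4/5}.
\end{align*}
The factors that contain $\alpha$ have the unique maximizer $\alpha^*$, and those that contain $h_j$ have the unique maximizer $h_j=1/3$. Substitution gives the claim.
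\end{pf}

With $m=\gamma\mu$ and $\ell=\gamma L$, the equality cases are exactly~\eqref{eq:opt}.

\begin{thm}\label{thm:upper}
Let $\alpha\in[1/2,1)$. There is a constant $C$, depending only on $\alpha$, such that every step size $\gamma_1=\gamma_2=\gamma>0$ gives
\[
\delta_j\geq\big(1-C(\sqrt m+1/\ell)\big)\,\Phi_j(\alpha,m,\ell).
\]
With the parameters~\eqref{eq:opt}, every problem in Assumption~\ref{ass} with a unique solution satisfies
\[
\norm{z^k-z^*}\leq O(\kappa^2)\,\big(1-(c^*-o(1))\kappa^{-\nu}\big)^k\,\norm{z^0-z^*}
\]
for all $z^0$ and $k$. Here $z^*$ is the fixed point, and the terms $O(\kappa^2)$ and $o(1)$, for $\kappa\to\infty$, depend only on $\kappa$.
\end{thm}
The proof is given in Appendix~\ref{app:upper}.

The next theorem says that no choice of the three parameters does better, and that only one choice does equally well.

\begin{thm}\label{thm:lower}
Let $\kappa\to\infty$ along any sequence, and choose $\alpha>0$, $\gamma_1\geq0$ and $\gamma_2>0$ arbitrarily for each term. Then
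\[
\limsup\kappa^\nu\delta_j\leq c^*.
\]
If $\kappa^\nu\delta_j\to c^*$, then $\alpha\to\alpha^*$, $\gamma_1/\gamma^*\to1$ and $\gamma_2/\gamma^*\to1$.
\end{thm}
The proof is given in Appendix~\ref{app:lower}.

\begin{rem}
The proof uses only linear problems in $\mathbb{R}^4$, and for $j=1$ their sums are $\mu$-strongly monotone. For $\gamma_1=\gamma_2$ of order $\gamma^*$, the extremal problems can be taken with $B$ the normal cone of a subspace. Hence, for such step sizes and fixed $\alpha\in[1/2,1)$, the function $\Phi_j$ is the exact leading term of the gap already for variational inequalities.
\end{rem}

If we give up the sharp constant, we can allow any solution set and obtain an explicit bound for every $\kappa\geq1$.

\begin{thm}\label{thm:general}
Let Assumption~\ref{ass} hold with condition G$j$. Let $\alpha=1/2$ and $\gamma_1=\gamma_2=\gamma\in[1/L,1/\mu]$, and set
\[
N\ldef\frac{24}{m^j}+\frac{4\ell}{\sqrt m},\qquad E\ldef4\Big(\ell+\frac1m\Big).
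\]
Then, for all $z^0$ and $k$,
\begin{equation}\label{eq:general}
\norm{x^k-y^k}\leq E\Big(1-\frac1N\Big)^{k/2}\norm{x^0-y^0},
\qquad
\dist(z^k,\fix S)\leq E\norm{x^k-y^k}.
\end{equation}
For $\gamma=T/L$ we have $N=28\kappa^\nu$.
\end{thm}
The proof is given in Appendix~\ref{app:general}.

\section{Comparison with other choices of parameters}\label{sec:comp}

Proposition~\ref{prp:crude} below gives $\delta_j\leq\min\{2m^j,\,64\sqrt m/\ell\}$ for Douglas--Rachford splitting with $\gamma\in[1/L,1/\mu]$, $\kappa\geq2$ and any $\alpha$. Theorem~\ref{thm:general} is therefore tight up to an absolute factor for each of these step sizes. Table~\ref{tab} lists some of them.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
$\gamma L$&$1$&$\kappa^{1/3}$&$\kappa^{1/2}$&$\kappa^{3/5}$\\
\midrule
G1&$\kappa$&$\boldsymbol{\kappa^{2/3}}$&$\kappa^{3/4}$&$\kappa^{4/5}$\\
G2&$\kappa^2$&$\kappa^{4/3}$&$\kappa$&$\boldsymbol{\kappa^{4/5}}$\\
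\bottomrule
\end{tabular}
\caption{Order of $1/\delta_j$ for $\alpha=1/2$. The column $\gamma L=\kappa^{1/2}$ is the customary rule $\gamma=1/\sqrt{\mu L}$.}\label{tab}
\end{table}

The same proposition covers two other common choices. Forward--backward splitting has $\delta_j\leq2/\kappa$. The relaxation $\alpha=1$, which is optimal for two subspaces, has no positive worst-case gap.

One may also vary $\alpha$ between iterations, either by a schedule with long steps or by a line search along the residual as in~\cite{GFB}. This does not change the exponents.

\begin{thm}\label{thm:line}
Let $\kappa^\nu\geq32$ and $\gamma_1=\gamma_2=\gamma>0$. There are a problem that satisfies Assumption~\ref{ass} with condition G$j$ and $\fix S=\{0\}$, and a point $z^0\neq0$, such that
\[
\norm{z^k}^2\geq(1-16\kappa^{-\nu})^k\norm{z^0}^2\qquad\text{for all }k,
\]
whichever real numbers $\alpha_0,\alpha_1,\dots$ are used in place of $\alpha$ in~\eqref{eq:iter}.
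\end{thm}
The proof is given in Appendix~\ref{app:line}.

\begin{rem}\label{rem:halpern}
The lower bounds concern the iteration~\eqref{eq:iter}, and methods with additional memory can avoid them. Take $\gamma=1/\sqrt{\mu L}$, so that $E=8\sqrt\kappa$. Halpern's iteration for $(2J_{\gamma B}-I)(2J_{\gamma A}-I)$, which stores the starting point, gives $\norm{x^k-y^k}\leq\dist(z^0,\fix S)/(k+1)$~\cite{Lieder}. By the second inequality in~\eqref{eq:general}, it halves the distance to $\fix S$ in $\lceil16\sqrt\kappa\rceil$ steps, and can then be restarted. Storing one more vector thus saves a power of $\kappa$.
\end{rem}

\section{Adaptive Douglas--Rachford splitting}

The constant $\mu$ is a joint property of $A$ and $B$ and is rarely known. The following doubling scheme needs only $L$ and $j$. Let $b\ldef\nu/(2\nu-1)$, so that $b=2$ under G1 and $b=4/3$ under G2.

\begin{alg}\label{alg}
Choose $x$, set $\ell=1$, and repeat the following round.
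\begin{enumerate}
\item Set $\gamma=\ell/L$ and $z^0=x+\gamma Ax$.
\item Run $n=\lceil112\,\ell^b\log(8\ell^2)\rceil$ steps of~\eqref{eq:iter} with $\alpha=1/2$ and $\gamma_1=\gamma_2=\gamma$. Set $x=x^n$.
\item If $\norm{x^n-y^n}>\norm{x^0-y^0}/(8\ell^2)$, double $\ell$.
\end{enumerate}
\end{alg}

As long as $\ell$ is unchanged, this is the ordinary Douglas--Rachford iteration.

\begin{thm}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} keeps $\ell\leq2T$. For every $\epsilon\in(0,1)$, the residual $\norm{x-y}$ stays below $\epsilon$ times its initial value after $O(\kappa^\nu\log(2\kappa/\epsilon))$ steps in total. The implied constant is absolute.
\end{thm}
\begin{pf}
Suppose that $\ell\geq T$. Then Assumption~\ref{ass} also holds with the constant $\mu'\leq\mu$ defined by $\ell=(L/\mu')^{2\nu-1}$. For this constant, Theorem~\ref{thm:general} has $N=28\ell^b$ and $E\leq8\ell^2$. Hence $E(1-1/N)^{n/2}\leq1/(8\ell^2)$, and $\ell$ is not doubled. It follows that $\ell\leq2T$ throughout. The rounds that end with a doubling, together with any one unfinished round, take $O(\kappa^\nu\log(2\kappa))$ steps, since $T^b=\kappa^\nu$ and the sum is geometric.

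The residual does not increase within a round, by~\eqref{eq:res} below. Let $r$ and $r'$ be the vectors $x-y$ at the same $x$ for the step sizes $\gamma$ and $2\gamma$. Monotonicity of $B$ gives $\ip{2r-r'}{r'-r}\geq0$, which implies $\norm{r'}\leq2\norm r$. All doublings together thus increase the residual by a factor of at most $2T$. Every other complete round, of length $n$, decreases its logarithm by at least $\log(8\ell^2)\geq n/(113\ell^b)\geq n/(452\kappa^\nu)$.
\end{pf}

\section{Worst-case examples}\label{sec:ex}

In this section we scale the operators and step sizes so that $L=1$ and $\mu=1/\kappa$. We write
\[
\tau\ldef2\alpha\gamma_2,\qquad\Gamma\ldef1+\gamma_1,
\]
and identify $\mathbb{R}^4$ with $\mathbb{C}^2$. For $s\in[0,1)$, let $\vset$ be the complex line through $y_0=(\sqrt s,\sqrt{1-s})$. Thus $s=\sin^2\theta$, where $\theta$ is the angle between $\vset$ and the second coordinate axis. Consider
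\begin{equation}\label{eq:family}
A=\operatorname{diag}(a,a'),\quad B=N_\vset+bI,\qquad
\re a\geq|a|^2,\quad\re a'\geq|a'|^2,\quad\re b\geq0,
\end{equation}
where $a,a',b\in\mathbb{C}$. Then $A$ is $1$-cocoercive and $B$ is maximally monotone. If $w\in(A+B)p$, then $p\in\vset$ and $P_\vset w=Mp$, with
\[
M\ldef sa+(1-s)a'+b.
\]
So $A+B$ is $\mu$-strongly monotone if $\re M\geq\mu$, and G2 holds if $|M|\geq\mu$. In either case $X=\fix S=\{0\}$.

We construct examples by choosing an eigenvalue first and fitting the problem to it.

\begin{lem}\label{lem:eig}
For $\sigma\in\mathbb{C}$, let
\[
\varphi(a)\ldef\frac{a+\sigma(1+\gamma_1a)}{1+\gamma_2\sigma(1+\gamma_1a)}.
\]
If $\varphi(a)$ and $\varphi(a')$ are defined and $s\varphi(a)+(1-s)\varphi(a')+b=0$, then the complex-linear map $S$ has the eigenvalue $1+\tau\sigma$. The eigenvector does not depend on $\alpha$.
\end{lem}
\begin{pf}
Define $x$ by $y_0=x+\gamma_2\sigma(I+\gamma_1A)x$, and let $z=(I+\gamma_1A)x\neq0$. The vector $v=-Ax-\sigma z=-\varphi(A)y_0$ satisfies $P_\vset v=by_0$, so $v\in By_0$. Also $y_0+\gamma_2v=x-\gamma_2Ax$. Starting from $z$, the iteration therefore produces $x$, $y_0$ and $Sz=z+2\alpha\gamma_2\sigma z$.
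\end{pf}

For $s=0$ we obtain the \emph{scalar examples} $(a',b)$ on $\mathbb{C}$, for which
\begin{equation}\label{eq:scalar}
M=a'+b,\qquad\sigma=-\frac{a'+b}{(1+\gamma_1a')(1+\gamma_2b)}.
\end{equation}
The next example is the one that rules out the square-root law. In it, $A$ is the gradient of half the squared distance to a subspace, so it differs from a two-subspace problem only by the term $bI$.

\begin{lem}\label{lem:rot}
Let $\mu\leq1/2$, $\gamma_2\geq1$ and $8\max\{\mu,\sqrt{\mu\gamma_2}/\Gamma\}\leq t\leq1/4$. There is a problem~\eqref{eq:family} with $\re M\geq\mu$ to which Lemma~\ref{lem:eig} applies with $\re(\gamma_2\sigma)=-t$ and $|\gamma_2\sigma|^2=t/2$.
\end{lem}
\begin{pf}
Take $a=1$, $a'=0$, $s=\mu$ and $\gamma_2\sigma=\zeta\ldef-t+i\sqrt{t/2-t^2}$. We have $|1+\zeta|\leq1$ and $|1+\Gamma\zeta|^2\geq\Gamma^2t/4$. Hence
\[
\gamma_2\re\varphi(0)=\re\frac{\zeta}{1+\zeta}\leq-\frac t2,\qquad
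\gamma_2\re\varphi(1)=1+\re\frac{\gamma_2-1}{1+\Gamma\zeta}\leq1+\frac{4\gamma_2}{t\Gamma^2}.
\]
The number $b=-\mu\varphi(1)-(1-\mu)\varphi(0)$ thus satisfies
$\gamma_2\re b\geq t/4-\mu-4\mu\gamma_2/(t\Gamma^2)\geq0$. Finally, $\re M=\mu+\re b\geq\mu$.
\end{pf}

\begin{prp}\label{prp:crude}
Let $\kappa\geq2$ and $\delta_j>0$. Then $\tau<2\min\{\Gamma,\gamma_2\}$, and
\[
\delta_j\leq2\alpha(\gamma_2\mu)^j,\qquad
\delta_j\leq64\max\Big\{\mu,\sqrt{\mu/\max\{\Gamma,\gamma_2\}}\Big\}.
\]
\end{prp}
\begin{pf}
Each admissible example gives $\delta_j\leq1-|1+\tau\sigma|\leq-\tau\re\sigma$. The scalar examples $(0,b)$ with $b\to+\infty$ give $\delta_j\leq1-|1-2\alpha|$, so $\alpha<1$ and $\delta_j\leq2\alpha$. The example $(1,0)$ gives $\tau<2\Gamma$. The example $(0,\mu)$ gives $\delta_2\leq\delta_1\leq2\alpha\gamma_2\mu$, and $(0,i\mu)$ gives $\delta_2\leq2\alpha(\gamma_2\mu)^2$.

If $\gamma_2<1$, the last claim follows from $\delta_j\leq2\mu$. Otherwise let $t=8\max\{\mu,\sqrt{\mu\gamma_2}/\Gamma\}$. Then $\delta_j\leq8\alpha t$, by Lemma~\ref{lem:rot} if $t\leq1/4$ and by $\delta_j\leq2\alpha$ if $t>1/4$. It remains to insert $\alpha<\min\{1,\Gamma/\gamma_2\}$.
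\end{pf}

\section{Conclusions}

When growth is assumed only for the sum, optimally tuned Douglas--Rachford splitting has the exponent $2/3$ under strong monotonicity and $4/5$ under an error bound. For unique solutions we have found the leading constants and shown that the optimal parameters are asymptotically unique.

Our lower bounds use a rotation, so they do not apply when both operators are subdifferentials. We have not determined the exact rate at finite $\kappa$, the leading constants for nonunique solutions, or what can be gained by changing the step size at every iteration.

\appendix
\section{Appendix}

\subsection{Lemmas}\label{app:lem}

In Appendices~\ref{app:lem}, \ref{app:upper} and~\ref{app:general} we have $\gamma_1=\gamma_2=\gamma$ and $\alpha\in[1/2,1)$. We replace $A$, $B$ and $z$ by $\gamma(A-u^*)$, $\gamma(B+u^*)$ and $z-\gamma u^*$. This leaves $x^k$ and $y^k$ unchanged. The step size is now $1$, the constants $L,\mu$ become $\ell,m$, and $Ax^*=0\in Bx^*$ for all $x^*\in X$.

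Let $\lambda\ldef2\alpha\in[1,2)$ and $\beta\ldef2-\lambda\in(0,1]$. We drop the index $k$, mark the next iterate by $+$, and write $\Delta x=x^+-x$, and likewise for other variables. Set
\[
u=Ax,\qquad v=x-u-y\in By,\qquad r=x-y=u+v.
\]
Since $z=x+u$, we have $\Delta x+\Delta u=-\lambda r$. Finally, define
\[
e\ldef-\frac{\Delta x}{\lambda},\qquad
D\ldef\frac{\ip{\Delta x}{\Delta u}}{\lambda^2},\qquad
\varepsilon\ldef\frac{\ell\norm{\Delta u}^2}{4\lambda^2}+(\lambda-1)D.
\]
Cocoercivity gives $\norm{\Delta u}^2\leq\lambda^2\ell D$. Hence $D\geq0$ and $\varepsilon\leq(\ell^2/4+\lambda-1)D$.

\begin{lem}\label{lem:step}
We have $\ip re=\norm e^2+D$ and $\norm{x^+-y}\leq\norm r$. Moreover, for any point $x^*$,
\begin{align}
\norm r^2&=\norm e^2+2D+\norm{\Delta u}^2/\lambda^2\leq\norm e^2+(\ell+2)D,\label{eq:re}\\
\norm{x^+-x^*}^2&=\norm{x-x^*}^2-\lambda\big(2\ip e{y-x^*}+\beta\norm e^2+2D\big),\label{eq:dist}\\
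\norm{r^+}^2&\leq\norm r^2-2\lambda D-(\beta/\lambda)\norm{\Delta r}^2,\label{eq:res}\\
\ip{e-w}{y-p}&\geq-\varepsilon\qquad\text{whenever }w\in(A+B)p.\label{eq:enl}
\end{align}
\end{lem}
\begin{pf}
We have $r=e-\Delta u/\lambda$, $x^+-y=-(\lambda-1)e-\Delta u/\lambda$ and $\ip e{\Delta u}=-\lambda D$. These give the first two claims and~\eqref{eq:re}. For~\eqref{eq:dist}, expand $x^+=x-\lambda e$ and use $\ip e{x-x^*}=\ip e{y-x^*}+\norm e^2+D$.

Monotonicity of $B$ gives
\[
0\leq\ip{\Delta y}{\Delta v}=\ip{\Delta x-\Delta r}{\Delta r-\Delta u}
=-\lambda\ip r{\Delta r}-\norm{\Delta r}^2-\lambda^2D.
\]
Inserting this into the expansion of $\norm{r+\Delta r}^2$ proves~\eqref{eq:res}.

For~\eqref{eq:enl}, let $\bar x=x+\Delta x/\lambda$ and $\bar u=u+\Delta u/\lambda$. Then $y=\bar x+\Delta u/\lambda$ and $e=\bar u+v$. Since $\lambda\geq1$, cocoercivity and convexity of the squared norm give
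\begin{align*}
\ip{\bar u-Ap}{\bar x-p}
&=\big(1-\tfrac1\lambda\big)\ip{u-Ap}{x-p}+\tfrac1\lambda\ip{u^+-Ap}{x^+-p}-(\lambda-1)D\\
&\geq\norm{\bar u-Ap}^2/\ell-(\lambda-1)D.
\end{align*}
By Young's inequality, $\ip{\bar u-Ap}{\Delta u/\lambda}\geq-\norm{\bar u-Ap}^2/\ell-\ell\norm{\Delta u}^2/(4\lambda^2)$. Thus $\ip{\bar u-Ap}{y-p}\geq-\varepsilon$. Now add the inequality $\ip{v-(w-Ap)}{y-p}\geq0$, which holds because $w-Ap\in Bp$.
\end{pf}

Inequality~\eqref{eq:enl} says that $e$ is an approximate value of $A+B$ at $y$. The growth conditions extend to such values.

\begin{lem}\label{lem:growth}
Let $X=\{0\}$. Then
\[
2\ip ey\geq2tm\norm y^2-\chi\norm e^2-\frac{2\varepsilon}{1-t}.
\]
Under G1 this holds with $\chi=0$ and any $t\in(0,1)$. Under G2 it holds with $\chi=1/m$ and $t=1/2$.
\end{lem}
\begin{pf}
Assume G1. For $s>0$, use Fact~\ref{fct:minty} to write $ty=p+sw$ with $w\in(A+B)p$. Then
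\[
t\ip wy\geq m\norm p^2+s\norm w^2\geq\frac{t^2\norm y^2}{1/m+s}.
\]
Since $y-p=(1-t)y+sw$, inequality~\eqref{eq:enl} gives
\[
(1-t)\ip{w-e}{y}\leq\varepsilon+s\ip{e-w}{w}\leq\varepsilon+s\norm e^2/4.
\]
Combine the two estimates and let $s\to0$.

Assume G2, and write $y=p+w/m$ with $w\in(A+B)p$. Then~\eqref{eq:enl} reads $\norm w^2-\ip ew\leq m\varepsilon$. The error bound $\norm w\geq\norm{my-w}$ gives $2\ip wy\geq m\norm y^2$. Hence
\[
0\leq\norm{2w-e-my}^2\leq4m\varepsilon-2m^2\norm y^2+\norm{e+my}^2,
\]
which is the claim after expansion and division by $m$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Translate so that $X=\{0\}$, and let $\eta\ldef4(\sqrt m+1/\ell)$. Constants in $O(\cdot)$ depend only on $\alpha$. Since $S$ is nonexpansive, $\delta_j\geq0$. By taking $C$ large we may therefore assume that $\eta$ is small, and in particular that $\ell\geq2$ and $m\leq1/4$. Under G2 we may also assume that $(1-\alpha)m^3\ell^2\geq1$. Indeed, increasing $\ell$ up to this threshold preserves cocoercivity, decreases $\eta$ and does not change $\Phi_2$.

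\medskip\noindent\emph{Choice of coefficients.}
Let $\chi$ be as in Lemma~\ref{lem:growth}. We choose $t\in[1/2,1)$, $c\geq0$ and $q>0$ such that, with $K\ldef\ell^2/(4(1-t))$,
\begin{equation}\label{eq:coef}
qK=\beta+2c-\chi\geq\beta,\qquad q+\frac{c^2}{\beta K}\leq2tm,\qquad\alpha q\geq(1-4m)\Phi_j.
\end{equation}
Under G1, write $h=h_1$, so that $2m\ell^2h^2=\beta(1-h^2)$, and take
\[
t=\frac{1+h}2,\qquad c=\frac{\beta(1-h)}{2h},\qquad q=\frac{4mh}{1+h}.
\]
Then $qK=\beta/h=\beta+2c$, $q+c^2/(\beta K)=q(1+h)^2/(4h)=2tm$ and $\alpha q=\Phi_1$.

Under G2, write $h=h_2$ and take $t=1/2$, so that $K=1/(\beta m^3h^2)$. Let
\[
c=\frac{1-2m}{mh},\qquad q=\beta m^2h\,(2-h-4m+\beta mh).
\]
Then $qK=\beta+(2-h-4m)/(mh)=\beta+2c-\chi$, which is at least $\beta$. The second condition follows from $q\leq2m^2$ and $c^2/(\beta K)=m(1-2m)^2\leq m-2m^2$. The third follows from $2-h\geq1$.

In both cases $K\geq\ell^2/2$ and $c^2\leq2mK$.

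\medskip\noindent\emph{The Lyapunov function.}
Define
\[
W\ldef\norm x^2+2c\ip xr+(1+\eta)K\norm r^2,\qquad Q\ldef\norm y^2+K\norm r^2.
\]
We have $x=y+r$, $\norm r\leq\eta\sqrt Q$ and $c\norm r\leq\eta\sqrt Q$. Hence $W=(1+O(\eta))Q$.

The mixed term changes by $\ip{x^+}{r^+}-\ip xr=\ip{x^+}{\Delta r}-\lambda(\norm e^2+D)$, and
\[
2c\ip{x^+}{\Delta r}-\frac{(1+\eta)K\beta}{\lambda}\norm{\Delta r}^2
\leq\frac{\lambda c^2\norm{x^+}^2}{(1+\eta)\beta K}.
\]
Together with~\eqref{eq:dist} and~\eqref{eq:res}, this gives
\[
\frac{W-W^+}{\lambda}\geq2\ip ey+(\beta+2c)\norm e^2+2(1+\eta)KD-\frac{c^2\norm{x^+}^2}{(1+\eta)\beta K}.
\]
By Lemma~\ref{lem:step}, $\norm{x^+}^2\leq(1+\eta)(\norm y^2+\norm r^2/\eta)$. Also $2\varepsilon/(1-t)\leq2K(1+4/\ell^2)D$. Lemma~\ref{lem:growth} and~\eqref{eq:coef} now yield
\[
\frac{W-W^+}{\lambda}\geq q\norm y^2+qK\norm e^2+\Big(2\eta-\frac8{\ell^2}\Big)KD-\frac{2m}{\eta}\norm r^2.
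\]
The bounds $\ell\geq2$, $K\geq\ell^2/2$ and $c^2\leq2mK$ imply
\[
qK(\ell+2)\leq2\ell(1+2c)\leq\Big(\frac4\ell+8\sqrt m\Big)K\leq\Big(2\eta-\frac8{\ell^2}\Big)K.
\]
By~\eqref{eq:re}, the two middle terms therefore sum to at least $qK\norm r^2$. Finally, $2m/\eta\leq\eta/8\leq\eta qK/(8\beta)$. We conclude that $W-W^+\geq\lambda q(1-O(\eta))Q$, and thus
\[
W^+\leq\big(1-2(1-O(\eta))\Phi_j\big)W.
\]

\medskip\noindent\emph{Conclusion.}
The maps $z\mapsto y$ and $z\mapsto r$ are nonexpansive and vanish at $0$, so $Q\leq(1+K)\norm z^2$. Conversely, $\norm z\leq(1+\ell)\norm x=O(\ell\sqrt Q)$. Taking square roots gives
\[
\norm{z^k}\leq O(\ell\sqrt K)\,\big(1-(1-O(\eta))\Phi_j\big)^k\norm{z^0},
\]
which proves the first claim. For the parameters~\eqref{eq:opt} we have $\eta\to0$, $\Phi_j=c^*\kappa^{-\nu}$ and $t\leq2/3$. Hence $\ell\sqrt K=O(\ell^2)=O(\kappa^2)$, which proves the second claim.\hfill$\Box$

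\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the scaling and notation of Section~\ref{sec:ex}. Consider any subsequence along which $\kappa^\nu\delta_j$ is bounded below by a positive constant.

\medskip\noindent\emph{The size of the parameters.}
The last bound in Proposition~\ref{prp:crude} gives $\Gamma,\gamma_2=O(T)$. The bound before it shows that $\tau/T$ (for $j=1$) or $\tau\gamma_2/T^2$ (for $j=2$) stays away from zero. Since $\tau<2\min\{\Gamma,\gamma_2\}$, all of $\tau,\gamma_1,\gamma_2$ are of exact order $T$.

Pass to a further subsequence along which their ratios to $T$ converge. Let $g\leq g'$ be the limits of $\gamma_1/T$ and $\gamma_2/T$ in increasing order. Let $\gamma_-$ denote the step size with limit $g$, or either one if $g=g'$. Write $\tau/T\to2\bar\alpha g$, where $\bar\alpha\in(0,1]$. We will show that $\bar\alpha<1$ and that, along this subsequence,
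\begin{equation}\label{eq:goal}
\limsup\kappa^\nu\delta_j\leq\Phi_j(\bar\alpha,g,g').
\end{equation}
By Proposition~\ref{prp:max}, the right-hand side is at most $c^*(g/g')^\nu\leq c^*$. Equality requires $g=g'$, $\bar\alpha=\alpha^*$ and, respectively, $g^3=2$ or $g^5=24$. In that case $\alpha=\tau/(2\gamma_2)\to\alpha^*$. Since the initial subsequence was arbitrary, both claims follow from~\eqref{eq:goal}.

\medskip\noindent\emph{The eigenvalue.}
Fix constants $\Omega,G>0$, and set
\[
\vartheta\ldef\kappa^{-\nu}/T,\qquad\omega\ldef\Omega\sqrt{\vartheta/T},\qquad
\sigma\ldef-i\omega-G\vartheta-\gamma_-\omega^2.
\]
For $j=1$ we have $\vartheta=\mu=T^{-3}$ and $\omega=\Omega T^{-2}$. For $j=2$ we have $\vartheta=T^{-7/3}$, $\mu=T^{-5/3}$ and $\omega=\Omega\mu$. In both cases $T\omega\to0$, $T^2\vartheta\to0$ and $\vartheta=o(\omega)$. Expanding $|1+\tau\sigma|$ gives
\begin{equation}\label{eq:limit}
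\kappa^\nu\big(1-|1+\tau\sigma|\big)\to2\bar\alpha g\big(G+(1-\bar\alpha)g\Omega^2\big).
\end{equation}

\medskip\noindent\emph{A problem with this eigenvalue.}
Fix $\xi,s_0>0$, and take $a=1/(1-i\xi)$ and $s=s_0\mu$. Then $\re a=|a|^2$. Let $\psi\ldef\gamma_1\gamma_2\omega$. This number tends to $gg'\Omega$ for $j=1$ and is asymptotic to $gg'\Omega T^{1/3}$ for $j=2$. We have
\[
\varphi(a)=\frac1{\gamma_2}+\frac{1-1/(\gamma_2a)}{(1+\gamma_2\sigma)/a+\gamma_1\gamma_2\sigma}
=\frac1{1-i(\xi+\psi)+o(1)}+O(1/T).
\]
Since $\psi^2=o(T)$, it follows that $\re\varphi(a)=(1+o(1))/(1+(\xi+\psi)^2)$ and $|\varphi(a)|=O(1/\psi)$. The number $w\ldef s\varphi(a)/(1-s)$ thus satisfies $|w|=o(\omega)$ and
\[
\frac{\re w}{\vartheta}\to G_0\ldef
\begin{cases}
s_0/\big(1+(\xi+gg'\Omega)^2\big),&j=1,\\
s_0/(gg'\Omega)^2,&j=2.
\end{cases}
\]
Assume that $G>G_0$. The equation in Lemma~\ref{lem:eig} is $(1-s)(w+\varphi(a'))+b=0$, and we solve it as follows.
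\begin{itemize}
\item If $\gamma_-=\gamma_2$, take $a'=0$ and $b=(1-s)f$, where $f=-w-\sigma/(1+\gamma_2\sigma)$.
\item If $\gamma_-=\gamma_1$, take $b=0$ and $a'=f$, where
\[
f=-\frac{w+\sigma(1+\gamma_2w)}{1+\gamma_1\sigma(1+\gamma_2w)}.
\]
\end{itemize}
We have $T|\sigma||w|=o(\vartheta)$ and $T^2|\sigma|^3=o(\vartheta)$, so in both cases
\[
f=-w-\sigma+\gamma_-\sigma^2+o(\vartheta)=i\omega+G\vartheta-w+o(\vartheta).
\]
Hence $\re f=(G-G_0+o(1))\vartheta$, while $|f|^2=O(\vartheta/T)$. For large $\kappa$, the constraints in~\eqref{eq:family} therefore hold, all denominators are nonzero, and $1+\tau\sigma$ is an eigenvalue of $S$. Moreover, $M=sa+(1-s)f$.

\medskip\noindent\emph{The constants for $j=1$.}
For $h\in(0,1)$, take
\[
\xi=\sqrt h,\qquad s_0=1+h,\qquad\Omega=\frac{1-h}{gg'\sqrt h}.
\]
Then $\re M\geq s\re a=\mu$, so the problem is admissible. Also $\xi+gg'\Omega=1/\sqrt h$, so $G_0=h$. Letting $G\downarrow h$ in~\eqref{eq:limit} gives
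\[
\limsup\kappa^\nu\delta_1\leq2\bar\alpha g\Big(h+\frac{(1-\bar\alpha)(1-h)^2}{gg'^2h}\Big).
\]
If $\bar\alpha=1$, letting $h\to0$ contradicts the choice of subsequence. So $\bar\alpha<1$, and we take $h=(1+gg'^2/(1-\bar\alpha))^{-1/2}$. The bound becomes $4\bar\alpha gh/(1+h)=\Phi_1(\bar\alpha,g,g')$.

\medskip\noindent\emph{The constants for $j=2$.}
For $h\in(0,1]$, take $\xi=\Omega=\sqrt h$ and $s_0>1-h$. Then
\[
\frac{|M|^2}{\mu^2}\to\Big|\frac{s_0}{1-i\Omega}+i\Omega\Big|^2=\frac{(s_0+h)^2+h}{1+h}>1,
\]
so the problem is admissible for large $\kappa$. Letting $G\downarrow G_0$ and $s_0\downarrow1-h$ gives
\[
\limsup\kappa^\nu\delta_2\leq2\bar\alpha g\Big(\frac{1-h}{g^2g'^2h}+(1-\bar\alpha)gh\Big).
\]
If $\bar\alpha=1$, the choice $h=1$ gives a contradiction. So $\bar\alpha<1$, and we take $h=\min\{1,((1-\bar\alpha)g^3g'^2)^{-1/2}\}$. The bound becomes $2\bar\alpha(1-\bar\alpha)g^2h(2-h)=\Phi_2(\bar\alpha,g,g')$. This proves~\eqref{eq:goal}.\hfill$\Box$

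\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

We use the notation of Appendix~\ref{app:lem} with $\lambda=1$ and $m\leq1\leq\ell$. Now $e=u^++v$, $y=x^++\Delta u$ and $\varepsilon=\ell\norm{\Delta u}^2/4$. By~\eqref{eq:re} and~\eqref{eq:res},
\begin{equation}\label{eq:eps}
\norm e\leq\norm r,\qquad\norm{\Delta u}\leq\norm r,\qquad
\varepsilon\leq\frac{\ell^2}{8}\big(\norm r^2-\norm{r^+}^2\big).
\end{equation}
Let $x^*=P_Xx$ and $H\ldef d_X(x)^2+\norm u^2$. Define
\[
G\ldef\ip e{y-x^*}-\ip{u^+}{\Delta u}=\ip{u^+}{x^+-x^*}+\ip v{y-x^*}\geq\norm{u^+}^2/\ell
\]
and $F\ldef\norm r^2+2G$. Adding $\norm{u^+}^2=\norm u^2+2\ip{u^+}{\Delta u}-\norm{\Delta u}^2$ to~\eqref{eq:dist} shows that $H^+\leq H-F$. Young's inequality gives
\begin{equation}\label{eq:aux}
\ip e{y-x^*}\leq2G+\varepsilon,\qquad\norm u^2\leq2\ell G+2\norm r^2\leq2\ell F.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
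d_X(x)^2\leq24F/m^j+18\varepsilon/m.
\end{equation}

Under G2, write $y=p+w/m$ with $w\in(A+B)p$. By~\eqref{eq:enl}, $\norm w\leq\norm e+\sqrt{m\varepsilon}$. Hence
\begin{equation}\label{eq:dy}
d_X(y)\leq d_X(p)+\norm w/m\leq2\norm w/m\leq2\norm r/m+2\sqrt{\varepsilon/m}.
\end{equation}
So $d_X(x)\leq3\norm r/m+2\sqrt{\varepsilon/m}$, which implies~\eqref{eq:claim}.

Under G1, let $n=x-x^*$ and write $x^*+n/2=p+w$ with $w\in(A+B)p$. The projection of $x^*+n/2$ onto $X$ is $x^*$. Therefore $\norm{P_Xp-x^*}\leq\norm w$ and $\norm n/2\leq d_X(p)+\norm w$. The first of these gives
\[
\ip w{n/2}=\ip w{p-P_Xp}+\ip w{P_Xp-x^*}+\norm w^2\geq m\,d_X(p)^2.
\]
Since $y-p=n/2-r+w$ and $n=y-x^*+r$, inequalities~\eqref{eq:enl} and~\eqref{eq:aux} and $\ip er\geq0$ yield
\begin{align*}
m\,d_X(p)^2+\norm w^2&\leq\varepsilon+\tfrac12\ip e{y-x^*}-\tfrac12\ip er+\ip{e+r}w\\
&\leq\tfrac32\varepsilon+G+2\norm r^2+\tfrac12\norm w^2.
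\end{align*}
By the Cauchy--Schwarz inequality,
\[
\norm n^2/4\leq\Big(\frac1m+2\Big)\Big(m\,d_X(p)^2+\tfrac12\norm w^2\Big)\leq\frac3m\Big(2F+\tfrac32\varepsilon\Big).
\]
This proves~\eqref{eq:claim}.

Now let $K=3\ell/(2\sqrt m)$ and $V=H+K\norm r^2$. By~\eqref{eq:eps}--\eqref{eq:claim},
\[
V\leq\Big(\frac{24}{m^j}+2\ell+K\Big)F+K^2\big(\norm r^2-\norm{r^+}^2\big)\leq N(V-V^+).
\]
Hence $V^+\leq(1-1/N)V$.

It remains to compare $V$ with the residual. Since G1 implies G2, the bound~\eqref{eq:dy} holds in both cases. With $\varepsilon\leq\ell\norm r^2/4$ it gives
\[
d_X(y)\leq\Big(\frac2m+\sqrt{\frac\ell m}\Big)\norm r\leq\Big(\frac5{2m}+\frac\ell2\Big)\norm r.
\]
Next,
\[
\norm u^2/\ell\leq\ip u{x-P_Xy}+\ip v{y-P_Xy}\leq\norm r\big(d_X(y)+\norm u\big),
\]
so $\norm u\leq\ell\norm r+(\ell\norm r\,d_X(y))^{1/2}\leq\frac32\ell\norm r+\frac12d_X(y)$. Together with $d_X(x)\leq d_X(y)+\norm r$, these bounds give
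\[
\dist(z,\fix S)\leq d_X(x)+\norm u\leq E\norm r.
\]
In particular $K\norm r^2\leq V\leq(E^2+K)\norm r^2\leq KE^2\norm r^2$, because $K\geq3/2$ and $E\geq8$. This proves~\eqref{eq:general}. Finally, $\ell=T$ gives $m^{-j}=\ell/\sqrt m=\kappa^\nu$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

Scale so that $L=1$, and start at the eigenvector in Lemma~\ref{lem:eig}. Step $k$ multiplies the iterate by $1+2\alpha_k\gamma\sigma$. For every real $\alpha_k$, the squared modulus of this factor is at least $1-R$, where $R\ldef(\re\sigma)^2/|\sigma|^2$. It suffices to find an example with $R\leq16\kappa^{-\nu}$.

If $\gamma\geq T$, then $\sqrt{\mu\gamma}/\Gamma\leq\sqrt{\mu/T}=\kappa^{-\nu}$. Lemma~\ref{lem:rot} applies with $t=8\kappa^{-\nu}$ and gives $R=2t$.

If $\gamma<T$, then $m^j<\kappa^{-\nu}$, and we use a scalar example $(0,b)$ from~\eqref{eq:scalar}. For $j=1$, the choice $\gamma b=m+i\sqrt{m-m^2}$ gives $R=4m/(1+3m)$. For $j=2$, the choice $\gamma b=im$ gives $R=m^2/(1+m^2)$.\hfill$\Box$

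\begin{thebibliography}{99}\small

\bibitem{AZ} H. Abbaszadehpeivasti and M. Zamani. On the convergence rate of the Douglas--Rachford splitting algorithm. arXiv:2509.06676, 2025.

\bibitem{ACL} T. Aspelmeier, C. Charitha, and D. R. Luke. Local linear convergence of the ADMM/Douglas--Rachford algorithms without strong convexity and application to statistical imaging. \emph{SIAM J. Imaging Sci.} 9, 2016.

\bibitem{BBNPW} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. Optimal rates of linear convergence of relaxed alternating projections and generalized Douglas--Rachford methods for two subspaces. \emph{Numer. Algorithms} 73, 2016.

\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.

\bibitem{BRT} L. Brice\~no-Arias, F. Rold\'an, and A. Taylor. Douglas--Rachford algorithm with relaxed resolvents. arXiv:2611.21377, 2026.

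\bibitem{BSS} R. S. Burachik, C. A. Sagastiz\'abal, and B. F. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}. Kluwer, 1999.

\bibitem{DY} D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions. \emph{Math. Oper. Res.} 42, 2017.

\bibitem{FG} M. F\"alt and P. Giselsson. Optimal convergence rates for generalized alternating projections. arXiv:1703.10547, 2017.

\bibitem{FG2} M. F\"alt and P. Giselsson. Generalized alternating projections on manifolds and convex sets. arXiv:2101.07286, 2021.

\bibitem{Fercoq} O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041, 2022.

\bibitem{G17} P. Giselsson. Tight global linear convergence rate bounds for Douglas--Rachford splitting. \emph{J. Fixed Point Theory Appl.} 19, 2017.

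\bibitem{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62, 2017.

\bibitem{GFB} P. Giselsson, M. F\"alt, and S. Boyd. Line search for averaged operator iteration. In \emph{Proc. IEEE Conference on Decision and Control}, 2016.

\bibitem{Lieder} F. Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.} 15, 2021.

\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.} 16, 1979.

\bibitem{MV} W. M. Moursi and L. Vandenberghe. Douglas--Rachford splitting for a Lipschitz continuous and a strongly monotone operator. arXiv:1805.09396, 2018.

\bibitem{Ryu} E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. \emph{Math. Program.} 182, 2020.

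\bibitem{RTBG} E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{SS} M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.} 7, 1999.

\bibitem{TPVZ} K. van Treek, J. F. Pe\~na, J. C. Vera, and L. F. Zuluaga. Linear convergence and error bounds for optimization without strong convexity. arXiv:2510.27540, 2025.

\bibitem{Villani} C. Villani. Hypocoercivity. \emph{Mem. Amer. Math. Soc.} 202, 2009.

\end{thebibliography}

\end{document}
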